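\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\up}{{\uparrow}}
\newcommand{\tok}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{frontmatter}
\title{An exact convergence criterion for Relational Concept Analysis on AOC-posets, and its complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Relational Concept Analysis (RCA) classifies the objects of several linked tables by applying Formal Concept Analysis repeatedly. Its variant RCA-AOC keeps only the concepts that introduce an object or an attribute, and may run forever. Dolques, Braud, Gutierrez, Huchard and Le Ber proved that it converges when every context with an outgoing relation identifies its objects.
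In this paper, we replace this sufficient condition by a necessary and sufficient one, valid for all datasets and for the three usual scaling operators. We then show that the operators fall into two groups. With existential scaling alone, or universal scaling alone, the object-concepts are at every step those of lattice-based RCA, deciding convergence is PSPACE-complete, and a variant of the process always terminates on AOC-posets that need neither identifiers nor dangling attributes. With any other choice of operators, such a result may not exist, and deciding convergence is EXPSPACE-complete. For existential scaling, we also classify every fixed data schema: convergence is polynomial-time decidable, NP-complete or PSPACE-complete, according to the arrangement of the circuits.
\end{abstract}

\begin{keyword}
Formal Concept Analysis \sep Relational Concept Analysis \sep AOC-posets \sep convergence \sep computational complexity
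\end{keyword}
\end{frontmatter}

\section{Introduction}

Formal Concept Analysis (FCA) \citep{GW99} turns a table of objects and attributes into a lattice of concepts. Relational Concept Analysis (RCA) \citep{RHNV13} does the same for several tables linked by relations. The concepts found in one table become attributes of the tables that point to it, through a scaling operator such as $\exists$, $\forall$ or $\exists\forall$, and this is repeated until nothing changes.

Since the lattices can be very large, \citet{DLH13} proposed to run RCA on AOC-posets, which retain only the object-concepts and the attribute-concepts. This process, RCA-AOC, has been applied to water quality data \citep{DLHG16} and to class models \citep{MMH15}. However, \citet{DBGHL26} showed that it can oscillate forever. Their main convergence result requires each context with an outgoing relation to identify its objects. They give two remedies for the other datasets. One adds identifiers, and so separates objects that the data do not separate. The other, RCA-AOC-conv, never deletes an attribute, and so leaves \emph{dangling} attributes that refer to absent concepts. They leave open how to predict divergence without running the process, how divergence depends on the operators, and how to extend to RCA-AOC the fixpoint view of \citet{Euz25}.

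In this paper, we give a necessary and sufficient condition for convergence (Theorem~\ref{thm:main}). The object-concepts must stabilize, and the ones that were lost on the way must satisfy a congruence condition on the circuits of a graph of extents. The result of \citet{DBGHL26} is a case in which nothing is lost. With $\exists$ alone or $\forall$ alone, stabilization is automatic and the criterion can be evaluated without building any AOC-poset. For these operators we also obtain a terminating variant with neither identifiers nor dangling attributes (Theorem~\ref{thm:sup}). Finally, we determine the complexity of deciding convergence for every set of operators (Theorem~\ref{thm:operators}, Table~\ref{tab:summary}) and, under existential scaling, for every fixed schema (Theorem~\ref{thm:schemas}).

\begin{table}[htb]
\centering
\caption{RCA-AOC according to the operators allowed. A self-contained result is a family of AOC-posets that one step of the process reproduces.}
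\label{tab:summary}
\footnotesize
\begin{tabular}{llll}
\toprule
Operators & Object-concepts & Self-contained result & Deciding convergence\\
\midrule
$\{\exists\}$ or $\{\forall\}$ & stabilize & always exists & PSPACE-complete\\
any other non-empty set & may oscillate & may not exist & EXPSPACE-complete\\
\bottomrule
\end{tabular}
\end{table}

Sections~\ref{sec:rca} and~\ref{sec:aoc} recall RCA and RCA-AOC. Section~\ref{sec:examples} presents three examples. Section~\ref{sec:criterion} contains the criterion and its consequences, and Sect.~\ref{sec:complexity} the complexity results, whose longer proofs are in the appendices. Related work is discussed in Sect.~\ref{sec:related}, before the conclusion in Sect.~\ref{sec:conclusion}.

\section{Background on Relational Concept Analysis}
\label{sec:rca}

Convergence only concerns extents, so we identify each concept with its extent.

\subsection{Contexts and concepts}

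A \emph{formal context} $\mathcal K=(G,M,I)$ has a finite non-empty set $G$ of objects, a finite set $M$ of attributes and an incidence relation $I\subseteq G\times M$. The extent of an attribute is the set of objects that own it. The concept lattice consists of all intersections of attribute extents, the empty intersection being $G$. The \emph{attribute-concepts} are the attribute extents. The \emph{object-concept} of $o$ is the intersection of the attribute extents containing $o$. These two kinds of concepts form the \emph{AOC-poset}. The context is \emph{identified} if the object-concept of each $o$ is $\{o\}$. An \emph{identifier} of $o$ is an attribute of extent $\{o\}$.

\subsection{The lattice-based process}

\begin{definition}[Relational context family]
A relational context family (RCF) consists of contexts $\mathcal K_i=(G_i,M_i,I_i)$ with disjoint object sets, and of relations $r\subseteq G_{s_r}\times G_{t_r}$, each with a source $s_r$, a target $t_r$ and an operator $\rho(r)$. For $X\subseteq G_{t_r}$, the relational attribute built on $r$ and $X$ has extent
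\[
f_r(X)=\begin{cases}
\{o\in G_{s_r}\mid r(o)\cap X\neq\emptyset\}&\text{if }\rho(r)=\exists,\\
\{o\in G_{s_r}\mid r(o)\subseteq X\}&\text{if }\rho(r)=\forall,\\
\{o\in G_{s_r}\mid \emptyset\neq r(o)\subseteq X\}&\text{if }\rho(r)=\exists\forall.
\end{cases}
\]
The dependency graph has one arc from $s_r$ to $t_r$ for each relation $r$.
\end{definition}

Let $N$ be the total number of objects, and let $V=\{(i,X)\mid X\subseteq G_i\}$, so that $|V|\le 2^N$. We write $X$ for $(i,X)$ when the context is clear. Let $B\subseteq V$ be the set of extents of the initial attributes. For $Q\subseteq V$, put
\[
F(Q)=\{(s_r,f_r(X))\mid r\text{ a relation},\ (t_r,X)\in Q\},
\]
and let $\cl(Q)$ be the closure of $Q$ under intersections in each context, the empty intersection included. Note that $F$ commutes with unions. The lattices built by RCA are $L^0=\cl(B)$ and $L^{p+1}=\cl(B\cup F(L^p))$. They grow with $p$, so RCA converges.

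\section{The process on AOC-posets}
\label{sec:aoc}

\begin{definition}[Object preorder]
For $Q\subseteq V$ and two objects $o,o'$ of the same context, $o\preceq_Q o'$ means that every member of $Q$ containing $o$ contains $o'$. For a preorder $\preceq$, let $\up o=\{o'\mid o\preceq o'\}$, and let $O(\preceq)\subseteq V$ be the set of all $\up o$.
\end{definition}

If $Q$ is a set of attribute extents, then $O(\preceq_Q)$ is the corresponding set of object-concepts, and it is included in $\cl(Q)$. The sets $Q$, $Q\cup O(\preceq_Q)$ and $\cl(Q)$ have the same preorder. The preorder of a union is the intersection of the preorders.

\begin{definition}[RCA-AOC]
For $Q\subseteq V$, let $\Phi(Q)=S\cup O(\preceq_S)$, where $S=B\cup F(Q)$. RCA-AOC is the sequence $A^p=\Phi(A^{p-1})$, $p\geq0$, where $A^p=\emptyset$ for $p<0$. It converges if this sequence is eventually constant. A set $Q$ is self-contained if $\Phi(Q)=Q$.
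\end{definition}

Thus $\Phi(Q)$ is the family of AOC-posets of the initial contexts extended with the relational attributes built on $Q$. These are the process and the notion of convergence of \citet{DBGHL26}. In a self-contained family, the relational attributes are exactly those built on the concepts of the family, so none is dangling.

We write $S^p=B\cup F(A^{p-1})$ for the attribute extents of step $p$, and $\preceq_p$ for the common preorder of $S^p$ and $A^p$. By induction on $p$,
\begin{equation}\label{eq:unfold}
A^p=B\cup O(\preceq_p)\cup F(A^{p-1})=\bigcup_{q=0}^{p}F^{p-q}\bigl(B\cup O(\preceq_q)\bigr)\subseteq L^p .
\end{equation}

The convergence result of \citet[Theorem~5 and Corollary~6]{DBGHL26} states that if every context is identified or has no outgoing relation, then $A^p$ grows with $p$ and converges. Their Theorem~2 implies that convergence only depends on the subfamily of contexts reachable from a circuit of the dependency graph. Their condition, and ours, may therefore be applied to this subfamily alone.

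\section{Converging and diverging examples}
\label{sec:examples}

\subsection{A lost concept that circulates}
\label{sec:bank}

The Bank model of \citet{DBGHL26} uses $\exists$ everywhere. Its contexts \texttt{Class}, \texttt{Property} and \texttt{Parameter} are identified, and their attribute extents have one or three objects. The context \texttt{Operation} has two objects and no attribute. Two mutually inverse bijections link classes and properties, a bijection links operations to parameters, and the classes \texttt{Ledger} and \texttt{BankAccount} own one operation each.

The pair of operations is an object-concept at step~0 only, since the parameters separate the operations at step~1. It produces at step~1 the pair $P_1=\{\texttt{Ledger},\texttt{BankAccount}\}$. Then $P_1$ produces the pair $P_2$ of their properties, and $P_2$ produces $P_1$. So $P_1$ is present at odd steps only.

\subsection{Two losses that compensate}
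\label{sec:bank2}

Now delete the attributes of \texttt{Parameter}, and link the two parameters bijectively to a new identified context \texttt{Type}. The operations are separated one step later, so their pair is present at steps 0 and~1. Hence $P_1$ is present at steps 1 and~2, and then at every step. The process converges, although fewer objects are identified than before. An exact criterion must therefore take into account the steps at which the lost concepts were present.

\subsection{A family without any self-contained result}
\label{sec:nofix}

Let $\mathcal K_1$ have objects $x,y$ and one attribute, of extent $\{y\}$. Let $\mathcal K_2$ have objects $1,2,3$, with their identifiers as attributes. Take
\[
r_1=\{(1,x),(2,y)\},\qquad r_2=\{(x,1),(x,2),(y,2),(y,3)\}.
\]
Scale $r_1$ with $\exists$ or $\exists\forall$, which agree on partial functions. Scale $r_2$ with $\forall$ or $\exists\forall$, which agree when no image is empty.

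Suppose that $\Phi(Q)=Q$. The members of $Q$ in $\mathcal K_2$ are singletons or subsets of $\{1,2\}$, and $\{1,2\}\in Q$ iff $\{x,y\}\in Q$. The map $f_{r_2}$ sends $\{1,2\}$ to $\{x\}$ and all these other sets to $\emptyset$. Hence $\{x,y\}$ is not an attribute extent, and it is the object-concept of $x$ iff $\{1,2\}\notin Q$. This is a contradiction. The same computation gives $\{x,y\}\in A^{p+2}$ iff $\{x,y\}\notin A^p$, so here the object-concepts themselves oscillate.

\section{Characterizing and ensuring convergence}
\label{sec:criterion}

We first study the object-concepts, then prove the criterion. We next turn to ways of obtaining convergence, by changing the data or the process.

\subsection{Preliminaries}

\begin{definition}[Regular family]
An RCF is existential if every relation whose source is not identified is scaled with $\exists$. It is universal if every relation is scaled with $\forall$ or $\exists\forall$, and the target of every $\exists\forall$-relation has an attribute owned by all its objects. It is regular if it is existential or universal.
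\end{definition}

Families that use only $\exists$, or only $\forall$, are regular. So are all those that satisfy the hypothesis of \citet{DBGHL26}, whatever their operators.

\begin{definition}[Extent graph]
The extent graph $\Gamma$ has vertex set $V$, and an arc labelled $r$ from $(t_r,X)$ to $(s_r,f_r(X))$ for each relation $r$ and each $X\subseteq G_{t_r}$.
\end{definition}

So $F^k(Q)$ is the set of ends of the walks of length $k$ starting in $Q$. Walks of length~0 are allowed. In any digraph, we call a vertex \emph{cyclic} if it lies on a circuit, and a \emph{cyclic component} is a strongly connected component made of cyclic vertices. Its \emph{period} $d$ is the greatest common divisor of the lengths of its circuits. We use the following classical fact \citep[Sect.~3.4]{BR91}.

\begin{quote}
(P) A cyclic component $C$ of period $d$ has a map $\varphi:C\to\mathbb Z/d\mathbb Z$, unique up to an additive constant, such that for all $u,w\in C$, every walk from $u$ to $w$ has length congruent to $\varphi(w)-\varphi(u)$, and every large enough length in this class is attained.
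\end{quote}

\begin{definition}[Lost pairs and entries]
\label{def:entry}
Suppose that $\preceq_p$ is eventually equal to a preorder $\preceq_*$, and let $D=B\cup O(\preceq_*)$.
\begin{itemize}
\item A lost pair is a pair $(v,q)$ with $v\in O(\preceq_q)\setminus D$.
\item An entry of a cyclic component $C$ of $\Gamma$ is a lost pair $(v,q)$ together with a walk $v=v_0,\dots,v_\ell$ in which $v_\ell\in C$ and no earlier vertex is cyclic. Its phase is $q+\ell-\varphi(v_\ell)\in\mathbb Z/d\mathbb Z$.
\item The component $C$ is full if every element of $\mathbb Z/d\mathbb Z$ is the phase of one of its entries.
\end{itemize}
\end{definition}

\subsection{Object-concepts of regular families}

The next lemma computes the preorders $\preceq_p$ of a regular family directly from the data.

\begin{lemma}\label{lem:objects}
In a regular RCF, RCA-AOC and RCA have the same object-concepts at every step. Hence $\preceq_p$ decreases with $p$ and is eventually constant. More precisely:
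\begin{enumerate}
\item In an existential RCF, $o\preceq_{p+1}o'$ iff $o\preceq_0o'$ and, for every $\exists$-relation $r$ leaving their context and every $y\in r(o)$, some $y'\in r(o')$ satisfies $y\preceq_p y'$. The sequence is constant from step $N^2$.
\item In a universal RCF, $\preceq_p$ is the preorder of $W^p=\bigcup_{k=0}^pF^k(B)$. The sequence is constant from step $2^N$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $Q\subseteq V$ contain $O(\preceq_Q)$, and let $S=B\cup F(Q)$. We show that the stated rule gives $\preceq_S$ from $\preceq_Q$. In an identified context, both the rule and $\preceq_S$ give equality. In any other context, all outgoing relations use $\exists$. If $o\preceq_So'$, then $o\preceq_0o'$. Moreover, for $y\in r(o)$ we have $\up y\in Q$ and $o\in f_r(\up y)$, so $o'\in f_r(\up y)$, which provides $y'$. Conversely, suppose that the rule holds for $o,o'$. No member of $B$ contains $o$ without $o'$. If $X\in Q$ and $y\in r(o)\cap X$, then the corresponding $y'$ lies in $X$, so $o'\in f_r(X)$. Hence $o\preceq_So'$.

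This applies to $Q=A^p$ and to $Q=L^p$, so their preorders are equal by induction. They decrease because $L^p$ grows. Each one determines the next, and there are at most $N^2$ pairs to remove.

2. Each $f_r$ commutes with non-empty intersections. The empty intersection $G_{t_r}$ is mapped to $G_{s_r}$ if $\rho(r)=\forall$, and belongs to $B$ if $\rho(r)=\exists\forall$. Hence $F(\cl(Q))\subseteq\cl(F(Q))$ whenever $B\subseteq Q$, and induction gives $L^p\subseteq\cl(W^p)$. By \eqref{eq:unfold}, $W^p\subseteq A^p\subseteq L^p\subseteq\cl(W^p)$, so these four sets have the same preorder. Finally, $W^p$ is constant from step $|V|$.
\end{proof}

\subsection{The convergence criterion}

\begin{theorem}\label{thm:main}
For any RCF and any choice of operators, RCA-AOC converges if and only if both of the following conditions hold.
\begin{enumerate}
\item[\textup{(C1)}] The sequence $\preceq_p$ is eventually constant.
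\item[\textup{(C2)}] Every cyclic component of $\Gamma$ that has an entry is reachable from $D$ or from a full component, possibly itself.
\end{enumerate}
For a regular RCF, convergence is equivalent to \textup{(C2)} alone, where $D$ and the lost pairs are given by Lemma~\ref{lem:objects}.
\end{theorem}

\begin{proof}
Since $A^p$ determines $\preceq_p$, condition (C1) is necessary. It holds for regular families by Lemma~\ref{lem:objects}. We assume it from now on. Call a vertex \emph{persistent} if it belongs to $A^p$ for all large $p$. Equation~\eqref{eq:unfold} and fact (P) give three observations.
\begin{enumerate}
\item[(a)] The vertices of $D$ are persistent, and so is every vertex reachable from a persistent one.
\item[(b)] If $w$ is not reachable from $D$, then $w\in A^p$ iff there are a lost pair $(v,q)$ and a walk of length $p-q$ from $v$ to $w$.
\item[(c)] If $C$ has an entry of phase $\theta$ and $w\in C$, then $w\in A^p$ for all large $p\equiv\theta+\varphi(w)\pmod d$. In particular, the vertices of a full component are persistent.
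\end{enumerate}

Assume (C2). Let $w$ be a cyclic vertex that belongs to some $A^p$. If it is reachable from $D$, it is persistent. Otherwise (b) gives a walk from a lost pair to $w$. Cut at its first cyclic vertex, this walk is an entry of some component. The vertices of this component are persistent by (C2), (a) and (c), hence so is $w$. Thus each cyclic vertex is persistent or never present.

The non-cyclic vertices induce an acyclic graph, and we treat them in topological order. For large $p$, such a vertex is in $A^p$ iff it is in $D$ or has a predecessor in $A^{p-1}$. The membership of each predecessor is eventually constant, so its own is too. As $V$ is finite, the process converges.

Assume now that (C2) fails. Among the components that violate it, choose $C$ reachable from no other. A component that has an entry and reaches $C$ also violates (C2), since otherwise $C$ would not. It is therefore $C$ itself. Hence every walk from a lost pair to a vertex $w\in C$ is an entry of $C$ followed by a walk inside $C$. By (b) and (P), $w\in A^p$ implies that $p-\varphi(w)$ is the phase of an entry of $C$. Since $C$ is not full, $w$ is absent at infinitely many steps. By (c), it is also present at infinitely many steps. The process diverges.
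\end{proof}

In Sect.~\ref{sec:bank}, the component $\{P_1,P_2\}$ has period~2 and carries the only entry of $\Gamma$. It is not reachable from $D$, because the arcs preserve cardinality and the members of $D$ have one or three objects. So (C2) fails. In Sect.~\ref{sec:bank2}, all entries again lead to this component, which is now full. In Sect.~\ref{sec:nofix}, (C1) fails.

\subsection{Ensuring convergence through the data}

Call a preorder \emph{compatible} if every $f_r$ maps its up-sets to up-sets. Testing on the sets $\up y$ and on the up-set generated by $r(o)$ shows that this amounts to the following, for all $o\preceq o'$ in the source of $r$:
\begin{itemize}
\item for $\exists$, each element of $r(o)$ is below an element of $r(o')$;
\item for $\forall$, each element of $r(o')$ is above an element of $r(o)$;
\item for $\exists\forall$, either $r(o)=\emptyset$, or $r(o')\neq\emptyset$ and the condition for $\forall$ holds.
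\end{itemize}
Compatibility can thus be checked in polynomial time.

\begin{corollary}\label{cor:compatible}
For any choice of operators, if $\preceq_0$ is compatible, then there is no lost pair, $A^p$ grows with $p$, and RCA-AOC converges.
\end{corollary}

\begin{proof}
By induction, all members of $A^p$ are up-sets of $\preceq_0$. As $B\subseteq A^p$, the preorder $\preceq_p$ equals $\preceq_0$. So (C1) holds, (C2) is vacuous, and \eqref{eq:unfold} becomes $A^p=\bigcup_{k\le p}F^k(D)$.
\end{proof}

In an identified context, $\preceq_0$ is equality and the three conditions are trivial. The convergence result of \citet{DBGHL26} is therefore a special case of Corollary~\ref{cor:compatible}.

The corollary also gives a lighter way to repair a dataset. The up-sets of the join of two preorders are their common up-sets, so there is a greatest compatible preorder $\preceq_c$ included in $\preceq_0$. Adding the members of $O(\preceq_c)$ as attributes makes $\preceq_c$ the initial preorder, which ensures convergence. This takes one attribute per equivalence class of $\preceq_c$. Identifiers correspond to the least compatible preorder, namely equality.

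\subsection{A self-contained variant: RCA-AOC-sup}

RCA-AOC-conv \citep{DBGHL26} accumulates the attributes. It is given by
\[
\hat S^0=B,\qquad \hat A^p=\hat S^p\cup O(\preceq_{\hat S^p}),\qquad \hat S^{p+1}=\hat S^p\cup F(\hat A^p),
\]
and returns the limit $\hat A$ of $\hat A^p$. We define RCA-AOC-sup as follows: compute $\hat A$, then apply $\Phi$ until two successive families are equal.

\begin{theorem}\label{thm:sup}
On a regular RCF, the sequence $\Phi^k(\hat A)$ decreases, and RCA-AOC-sup returns the set $U$ of the extents that occur at infinitely many steps of RCA-AOC. The set $U$ is self-contained. All its members are concepts of RCA, and its object-concepts are the final object-concepts of RCA.
\end{theorem}

\begin{proof}
Choose $T$ such that ${\preceq_p}={\preceq_*}$ and $A^p\subseteq U$ for all $p\ge T$. Then $U=\bigcup_{p\ge T}A^p=\bigcup_{p>T}A^p$. The set $B\cup F(U)=\bigcup_{p>T}S^p$ has preorder $\preceq_*$, so $\Phi(U)=\bigcup_{p>T}A^p=U$. The last sentence of the theorem follows from \eqref{eq:unfold} and Lemma~\ref{lem:objects}.

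We show by induction that $\hat S^p=\bigcup_{q\le p}S^q$. If this holds for $p$, then $\hat S^p$ has preorder $\preceq_p$, because the preorders decrease. Hence $A^p\subseteq\hat A^p\subseteq\bigcup_{q\le p}A^q$, and applying $F$ gives the claim for $p+1$. Consequently $\hat S=\bigcup_qS^q$ has preorder $\preceq_*$, and
\[
U\subseteq\hat A=\hat S\cup O(\preceq_*)\subseteq\bigcup_qA^q .
\]

Let $U\subseteq Q\subseteq\hat A$. Then $B\cup F(U)\subseteq B\cup F(Q)\subseteq\hat S$, so the middle set also has preorder $\preceq_*$. Thus $\Phi(Q)=D\cup F(Q)$, and $U\subseteq\Phi(Q)\subseteq\hat A$. So $\Phi$ is a monotone map of this interval into itself, the sequence $\Phi^k(\hat A)$ decreases, and
\[
U\subseteq\Phi^k(\hat A)=\bigcup_{j<k}F^j(D)\ \cup\ F^k(\hat A).
\]
We have $F^j(D)\subseteq U$ because $U=D\cup F(U)$. For $k\ge T$, we also have $F^k(\hat A)\subseteq\bigcup_qA^{q+k}\subseteq U$. Hence $\Phi^T(\hat A)=U$.
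\end{proof}

On a regular family where RCA-AOC converges, RCA-AOC-sup therefore returns the same result. On the Bank model it keeps both $P_1$ and $P_2$, the two oscillating concepts needed for the refactoring, and each is described by a reference to the other. Section~\ref{sec:nofix} shows that regularity cannot simply be dropped: no process can return a self-contained result on that family.

\section{Complexity of deciding convergence}
\label{sec:complexity}

The input is an RCF given by its tables, and the question is whether RCA-AOC converges on it. We first restrict the operators.

\begin{theorem}\label{thm:operators}
Let $\Omega$ be a non-empty subset of $\{\exists,\forall,\exists\forall\}$. Deciding convergence for the families with operators in $\Omega$ is PSPACE-complete if $\Omega=\{\exists\}$ or $\Omega=\{\forall\}$, and EXPSPACE-complete otherwise. It is also PSPACE-complete for regular families.
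\end{theorem}

\begin{proof}
For any family, $A^p$ can be stored in $|V|\le2^N$ bits, and the process converges iff $A^p=A^{p+1}$ for $p=2^{|V|}$. This can be tested in exponential space.

For a regular family we test (C2). A vertex of $\Gamma$ has polynomial size, and its successors are computable in polynomial time. A walk can be guessed one vertex at a time, with a binary counter for its length or for its length modulo some $d\le2^N$. Since nondeterministic polynomial space equals PSPACE \citep{Sav70}, the following are computable in polynomial space.
\begin{itemize}
\item The preorder $\preceq_q$, for $q\le2^N+N^2$ written in binary, hence $D$ and the lost pairs. We use Lemma~\ref{lem:objects}. In the universal case, $o\not\preceq_qo'$ iff a walk of length at most $q$ leads from $B$ to a set containing $o$ but not $o'$.
\item Whether a vertex $w$ is cyclic, and membership in its component.
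\item The period of this component, which is the largest $d\le2^N$ dividing the length of every closed walk through $w$, and the value $\varphi(u)$, taken as the length modulo $d$ of a walk from $w$ to $u$.
\item Whether the component has an entry of a given phase, hence whether it is full.
\end{itemize}
Condition (C2) follows by enumerating pairs of vertices and testing reachability.

PSPACE-hardness, for each single operator, is Lemma~\ref{lem:automata} in Appendix~\ref{app:automata}. Any $\Omega$ other than $\{\exists\}$ and $\{\forall\}$ contains $\exists\forall$, or contains both $\exists$ and $\forall$. EXPSPACE-hardness in both cases follows from Lemmas~\ref{lem:delay} and~\ref{lem:simulation} in Appendix~\ref{app:expspace}.
\end{proof}

As PSPACE is strictly included in EXPSPACE, no criterion testable in polynomial space can cover all families. In applications, however, the schema is often fixed and the scaling existential. In the next theorem circuits are elementary, loops are circuits, and parallel arcs give distinct circuits.

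\begin{theorem}\label{thm:schemas}
Fix a directed multigraph $H$. Deciding convergence for the families that have dependency graph $H$ and use only $\exists$ is
\begin{enumerate}
\item in polynomial time, if no circuit of $H$ is reachable from another circuit;
\item NP-complete, if the circuits are pairwise vertex-disjoint and one is reachable from another;
\item PSPACE-complete, if two circuits share a vertex.
\end{enumerate}
\end{theorem}

The lower bounds are proved in Appendix~\ref{app:automata}. The upper bounds of cases 1 and~2 are proved in Appendix~\ref{app:upper}, and that of case~3 is part of Theorem~\ref{thm:operators}. The schema of the Bank model falls under case~1.

\section{Related work}
\label{sec:related}

\paragraph{Convergence and fixpoints of RCA}
The closest work is that of \citet{DBGHL26}, to whom the divergence examples, identified contexts and RCA-AOC-conv are due. The family of Sect.~\ref{sec:nofix} and the switches of Appendix~\ref{app:expspace} reuse the mechanism of their $\exists\forall$ example, in which a top concept disappears when its objects are separated. \citet{Euz25} describes lattice-based RCA through an expansion and a contraction function, and calls a family self-supported when it refers only to its own concepts. Self-contained families are the analogue of his acceptable solutions, and the two stages of RCA-AOC-sup resemble his two functions. The difference is that $\Phi$ is not monotone and may have no fixpoint.

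\paragraph{Description logics}
The rule of Lemma~\ref{lem:objects}(1) is the usual refinement of a simulation preorder. The link between simulations and existential restrictions is standard \citep{LW10} and has been used in FCA by \citet{BD08}. Lemma~\ref{lem:objects}(2) rests on the distributivity of universal restrictions over conjunction, which also underlies their treatment by automata \citep{Baa96}. What the lemma adds is that the AOC-posets suffice to compute these preorders, even while they oscillate.

\paragraph{Boolean networks and automata}
Once the object-concepts are stable, \eqref{eq:unfold} is a disjunctive Boolean network on $\Gamma$ with constant inputs. The analysis of such networks through the periods of their components is classical \citep{BR91,JLV10}, and we follow it in Theorem~\ref{thm:main} and Appendix~\ref{app:upper}. Our reductions start from the intersection problem for automata \citep{SM73,Gal76,Koz77} and from the encoding of a computation as a locally checkable word \citep{MS72}. The delay systems of Appendix~\ref{app:expspace} are a discrete form of the equations of \citet{DG84}.

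\section{Conclusion}
\label{sec:conclusion}

RCA-AOC diverges for two reasons only: the object-concepts oscillate, or lost object-concepts keep circulating in some, but not all, phases of a component of the extent graph. The first cannot happen with $\exists$ alone or $\forall$ alone. In these cases divergence can be predicted in polynomial space, and a self-contained result can be computed without changing the data. With any other set of operators, neither statement holds.

Two questions remain open. The classification by schema is proved for existential scaling only, although its lower bounds hold for all three operators. We have also not measured how the size of the result of RCA-AOC-sup compares with that of the other remedies on real datasets.

\appendix
\renewcommand{\thesection}{\Alph{section}}

\section{Proof of NP-hardness and PSPACE-hardness}
\label{app:automata}

Deciding whether a list of complete deterministic automata accept a common word is NP-complete over a one-letter alphabet \citep{SM73,Gal76}, and PSPACE-complete over $\{0,1\}$ \citep{Koz77}.

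\begin{lemma}\label{lem:automata}
Fix a dependency graph $H$ and any operators for its arcs. Deciding convergence is NP-hard in case~2 of Theorem~\ref{thm:schemas}, and PSPACE-hard in case~3.
\end{lemma}

\begin{proof}
Take $k\geq1$ automata with disjoint state sets and initial states $\iota_1,\dots,\iota_k$. They are unary in case~2 and binary in case~3.

\emph{Two maps.} Let $G$ consist of all the states, of new elements $z_j,z'_j$ ($1\le j\le k$) and $\star,\bot,\bot'$, and, in the binary case, of a copy $\bar y$ of each state $y$. We define $g_a,g_b:G\to G$. Both fix $\star$, $\bot$ and $\bot'$. The map $g_a$ exchanges $z_j$ and $z_j'$, while $g_b(z_j)=\iota_j$ and $g_b(z_j')=\bot$. In the unary case, $g_a(y)$ is the successor of the state $y$, and $g_b(y)=\bot$. In the binary case,
\[
g_a(y)=\bot,\qquad g_b(y)=\bar y,\qquad g_b(\bar y)=y\cdot0,\qquad g_a(\bar y)=y\cdot1,
\]
so that $bb$ encodes the letter 0 and $ba$ the letter~1. For $w\in\{a,b\}^*$, let $g_w$ apply the letters of $w$ from left to right. Let $X$ consist of $\star$ and the accepting states, and let $Z=\{\star,z_1,\dots,z_k\}$.

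If $g_w^{-1}(X)=Z$, then $w$ leads each $z_j$ to an accepting state. Hence $w=a^{2m}bw'$, where $w'$ encodes a word accepted by all the automata. Conversely, let $w'$ encode such a word. Put $u=b$ in the unary case and $u=aab$ in the binary case. The map $g_u$ sends $z_j$ to $\iota_j$, fixes $\star$ and $\bot'$, and sends everything else to $\bot$. So $g_{uw'}^{-1}(X)=Z$.

\emph{The relations.} Each context has a copy of $G$ as object set. Each relation is the graph of $g_a$, of $g_b$, of the identity, or of the map $g_0$ that fixes $\star$ and $\bot'$ and sends everything else to $\bot$. These are total functions, so $f_r$ is the inverse image whatever the operator. We choose two contexts $i,i'$ and assign the maps as follows. Arcs not mentioned carry $g_0$.

In case~2, take two circuits and a shortest path from the first to the second, say from $i$ to $i'$. The circuit arcs with targets $i$ and $i'$ carry $g_a$. The last arc of the path carries $g_b$. The other arcs of the two circuits and of the path carry the identity.

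In case~3, some strongly connected component of $H$ has more arcs than vertices, so two of its arcs have the same target $i$. They carry $g_a$ and $g_b$. The arcs of a spanning tree of the component, directed away from $i$, carry the identity. We put $i'=i$.

In both cases, the walks of $\Gamma$ from $(i',X)$ to context $i$ that avoid $g_0$ end exactly at the sets $g_w^{-1}(X)$, where $w$ ranges over $a^*ba^*$ in case~2 and over $\{a,b\}^*$ in case~3.

\emph{The attributes.} Every object has an identifier, except $z_1$ in $\mathcal K_i$. In addition, $\mathcal K_i$ has attributes of extents $Z\cup\{\bot\}$ and $Z\cup\{\bot'\}$, and $\mathcal K_{i'}$ has one of extent $X$.

At step~0, the object-concept of $z_1$ in $\mathcal K_i$ is $Z$. The context $i$ is the source of a loop carrying $g_a$, or of an identity arc to another context. So $\{z_1\}$ is an attribute extent at every later step, as the inverse image of $\{z_1'\}$ or of $\{z_1\}$. Hence (C1) holds, $D$ consists of the singletons and the three additional extents, and the only lost pair is $((i,Z),0)$.

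\emph{The criterion.} The map $g_a^{-1}$ exchanges $Z$ and $\{\star,z_1',\dots,z_k'\}$. The maps $g_b^{-1}$ and $g_0^{-1}$ send both sets to $\{\star\}$, which every inverse image fixes. So the component of $(i,Z)$ is an elementary circuit of even length, and it carries the only entry of $\Gamma$. No component is full. By Theorem~\ref{thm:main}, the process converges iff $(i,Z)$ is reachable from $D$.

Along an arc of $\Gamma$, the membership of each of $\star,\bot,\bot'$ is unchanged. Hence $(i',X)$ is the only vertex of $D$ that can reach $(i,Z)$. A walk doing so avoids $g_0$, which would lead to $\{\star\}$. Thus the process converges iff the automata accept a common word.
\end{proof}

\section{Proof of the upper bounds of Theorem~\ref{thm:schemas}}
\label{app:upper}

The powers of an $n\times n$ Boolean matrix are periodic from the exponent $(n-1)^2+1$ on, with a period dividing $\operatorname{lcm}(1,\dots,n)$ \citep{Sch70,Kim82}. A power whose exponent is written in binary is computable in polynomial time by repeated squaring.

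\begin{proof}
In cases 1 and~2, the circuits of $H$ are pairwise disjoint. A walk of $\Gamma$ is determined by its first vertex and its labels, which form a walk of $H$ read backwards. The latter is described by one of the boundedly many elementary paths of $H$ and by a number of complete turns in each circuit that this path meets.

For a context $i$ on a circuit, let $h_i$ be the composition of the maps $f_r$ along one turn. It preserves unions, including the empty one, so it is given by a Boolean matrix. The vertex $(i,X)$ is cyclic iff $X$ is periodic under $h_i$, that is, iff $h_i^{N!}(X)=X$. The set $h_i^{N^2}(X)$ is always periodic. The cyclic components of $\Gamma$ are elementary circuits.

\emph{Entries and full components.} By Lemma~\ref{lem:objects}, $D$ and the at most $N^3$ lost pairs are computable in polynomial time. An entry makes at most $N^2$ complete turns in each circuit. As $H$ is fixed, all entries can be listed in polynomial time. Let $e$ be their number. A full component has at most $e$ vertices. So we find the full components by following the circuit for at most $e$ arcs from the end of each entry, and comparing the phases when it closes.

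It remains to decide whether the end of each entry is reachable from $D$ or from a full component. A shortest walk makes at most $2^N$ turns in each circuit. Its description has polynomial size and can be checked in polynomial time. The problem is therefore in NP.

\emph{Case 1.} A walk ending at a cyclic vertex $(i,Y)$ now meets no circuit of $H$ other than that of $i$. It follows one of boundedly many paths to a vertex $(i,X)$, then makes complete turns. Writing $h=h_i$, we must decide whether $h^k(X)=Y$ for some $k\geq0$. As $Y$ is periodic, we may replace $X$ by $h^{N^2}(X)$ and assume that $X$ is periodic too.

Let $\Delta$ be the digraph on $G_i$ in which the successors of $o$ form the set $h(\{o\})$. Let $C$ be a cyclic component of $\Delta$, with $d$ and $\varphi$ as in (P). Since $h^m(X)=X$ for arbitrarily large multiples $m$ of $d$, fact (P) gives $X\cap C=\varphi^{-1}(J_C(X))$ for some $J_C(X)\subseteq\mathbb Z/d\mathbb Z$. Every vertex of $C$ has a predecessor in $C$, so $J_C(h(X))\supseteq J_C(X)+1$. The cardinality of $J_C$ thus never decreases along the periodic orbit of $X$, and this inclusion is an equality.

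A periodic set is determined by its sets $J_C$. Indeed, if two periodic sets have the same ones, then their iterates always agree on the cyclic vertices of $\Delta$. By induction in topological order, they eventually agree on the other vertices. By periodicity, the two sets are equal.

Hence $h^k(X)=Y$ iff $J_C(X)+k=J_C(Y)$ for every $C$. The solutions of each of these equations form either the empty set or one residue class modulo a divisor of $d\le N$, and they are found by trying all residues. By the Chinese remainder theorem, these classes have a common element iff any two of them do. This is a polynomial-time test.
\end{proof}

\section{Proof of EXPSPACE-hardness}
\label{app:expspace}

A \emph{delay system} has a finite set $\Sigma$ of signals and a finite set of rules
\[
\sigma\leftarrow(\tau_1,d_1),\dots,(\tau_m,d_m),
\]
where $m\ge0$, $\sigma$ and the $\tau_j$ are signals, and the delays $d_j\ge2$ are written in binary. The condition $(\tau,d)$ holds at time $p$ if $\tau$ is \emph{off} at time $p-d$. All signals are off at times $p\le0$. At time $p\ge1$, the signal $\sigma$ is on iff all the conditions of some rule with head $\sigma$ hold. The system \emph{settles} if every signal is eventually constant.

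\begin{lemma}\label{lem:delay}
Deciding whether a delay system settles is EXPSPACE-hard.
\end{lemma}

\begin{proof}
Fix a deterministic one-tape Turing machine working in exponential space, in which halting configurations repeat forever. Given an input, write each configuration as a word of the same exponential length $\lambda\ge3$: a separator $\#$ followed by the tape cells, the scanned cell also carrying the state. Concatenate the successive configurations into an infinite word $c_5c_6c_7\cdots$, indexed from~5. There is a fixed function $\delta$ on triples of letters such that
\begin{equation}\label{eq:local}
c_p=\delta(c_{p-\lambda-1},c_{p-\lambda},c_{p-\lambda+1})\qquad(p\ge\lambda+6).
\end{equation}
The prefix $c_5\cdots c_{\lambda+5}$ consists of linearly many runs of equal letters.

Modify $\delta$ so that it returns a new letter $\dagger$ whenever one of its arguments is $\dagger$ or carries the accepting state, and redefine the word by \eqref{eq:local}. If the machine does not accept, the word is unchanged and is not eventually constant. If it accepts, $\dagger$ appears. An occurrence at position $p$ causes occurrences at $p+\lambda-1$ and $p+\lambda$. Since $\lambda-1$ and $\lambda$ are coprime, the word is then eventually constant.

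We build a delay system whose signals are the letters, a signal $e$ and some signals $u_K$. The signal $e$ has a rule without conditions. So the condition $(e,b)$ holds at time $p$ iff $p\le b$. The signal $u_K$ has the rule $u_K\leftarrow(e,K)$, and is on exactly at times $1,\dots,K$. So for $p\ge3$ and $a\ge5$, the condition $(u_{a-3},2)$ holds iff $p\ge a$.

For each run of a letter $\sigma$ at the positions $a,\dots,b$ of the prefix, add the rule $\sigma\leftarrow(u_{a-3},2),(e,b)$. For each triple of letters $(\alpha,\beta,\gamma)$, add a rule with head $\delta(\alpha,\beta,\gamma)$ and conditions
\[
(u_{\lambda+3},2),\quad(\tau,\lambda+1)\text{ for }\tau\ne\alpha,\quad(\tau,\lambda)\text{ for }\tau\ne\beta,\quad(\tau,\lambda-1)\text{ for }\tau\ne\gamma,
\]
where $\tau$ ranges over the letters. Only the signals $u_K$ used in these rules are created, so the system has polynomial size. By induction on $p\ge5$, the letter $c_p$ is on at time $p$ and no other letter is. Hence the system settles iff the machine accepts.
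\end{proof}

\begin{lemma}\label{lem:simulation}
From a delay system one can build in polynomial time an RCF on which RCA-AOC converges iff the system settles. The RCF can be scaled with $\exists\forall$ only, or with $\exists$ and $\forall$ only.
\end{lemma}

\begin{proof}
\emph{The memory.} Let $n\geq1$ be least such that $2^n$ exceeds all delays. The memory context has as objects $\star$, $\bot$, the signals, and the pairs $(j,\beta)$ with $0\le j<n$ and $\beta\in\{0,1\}$. Its attributes are the identifiers. For a signal $\sigma$ and an integer $0\le k<2^n$ with bits $k_0,\dots,k_{n-1}$, least significant first, define the \emph{token}
\[
\tok\sigma k=\{\star,\sigma\}\cup\{(j,k_j)\mid0\le j<n\}.
\]
It will record that $\sigma$ was on $k$ steps earlier. No token contains $\bot$ or includes another token. A set of memory objects is \emph{inert} if it is a singleton or does not contain $\star$.

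For $0\le j<n$, let
\begin{align*}
E_j&=\{\star,(0,1),\dots,(j-1,1),(j,0)\},\\
E_j'&=\{\star,(0,0),\dots,(j-1,0),(j,1)\}.
\end{align*}
The relation $\mathit{inc}_j$ goes from the memory to itself, is scaled with $\forall$, and is given by
\[
\mathit{inc}_j(o)=\begin{cases}
E_j&\text{if }o\in E_j',\\
E_j\cup\{o\}&\text{if }o\in\Sigma\text{, or }o=(l,\beta)\text{ with }l>j,\\
E_j\cup\{\bot\}&\text{otherwise.}
\end{cases}
\]
The map $f_{\mathit{inc}_j}$ sends $\tok\sigma k$ to $\tok\sigma{k+1}$ if $j$ is the position of the lowest zero bit of $k$. It sends all other tokens, and all inert sets, to $\emptyset$.

\emph{The switches.} Each rule, with head $\sigma$, has its own context, with two objects $x,y$ and one attribute of extent $\{y\}$.
\begin{itemize}
\item For each condition $(\tau,d)$ of the rule, a relation $r$ from the switch to the memory is scaled with $\forall$, and has $r(x)=\tok\tau{d-2}$ and $r(y)=\{\star,\bot\}$. The map $f_r$ sends $\tok\tau{d-2}$ to $\{x\}$. It sends all other tokens, and all inert sets, to $\emptyset$.
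\item A relation $r'$ from the memory to the switch is scaled with $\exists$. It links $\star$ to $y$, links the other elements of $\tok\sigma0$ to $x$, and has no other pair. The map $f_{r'}$ sends $\{x,y\}$ to $\tok\sigma0$, and the proper subsets of $\{x,y\}$ to inert sets.
\end{itemize}
The $\forall$-relations have no empty image, and the $\exists$-relations are partial functions. So scaling all relations with $\exists\forall$ gives the same process.

\emph{The run.} By induction on $p$, the members of $A^p$ in the memory are tokens or inert sets, and the attribute extents of a switch are among $\emptyset$, $\{x\}$ and $\{y\}$. In a switch, $\{x,y\}$ can therefore occur only as the object-concept of $x$, and it does so iff $\{x\}$ is not an attribute extent. Recalling that $A^p=\emptyset$ for $p<0$, and that $A^0$ contains no token, we obtain:
\begin{itemize}
\item for $p\ge0$, the set $\{x,y\}$ of a rule is in $A^p$ iff $\tok\tau{d-2}\notin A^{p-1}$ for all its conditions $(\tau,d)$;
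\item $\tok\sigma0\in A^p$ iff the set $\{x,y\}$ of some rule with head $\sigma$ is in $A^{p-1}$;
\item $\tok\sigma k\in A^p$ iff $\tok\sigma0\in A^{p-k}$.
\end{itemize}
So for $p\ge1$, $\tok\sigma0\in A^p$ iff some rule with head $\sigma$ has $\tok\tau0\notin A^{p-d}$ for all its conditions $(\tau,d)$. By induction, $\tok\sigma0\in A^p$ iff $\sigma$ is on at time $p$.

If the process converges, the system therefore settles. Conversely, if the system settles, then the set of tokens in $A^p$ is eventually constant. For $p\geq1$, the extents of a switch depend only on the tokens of $A^{p-1}$, since inert sets are always present and are all sent to $\emptyset$. So they are eventually constant too. The remaining extents are the singletons of the memory, its empty set, and the images of the switch extents. Hence the process converges.
\end{proof}

\end{document}
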